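# The Order of Learned Step Sizes in Deep-Unfolded Gradient Descent: Exact Zig-Zag Law, Instability, and a Stable Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep unfolding trains the parameters of an iterative algorithm as the layers of a network. When gradient descent is unfolded and trained incrementally, its step sizes form a zig-zag. Approximation theory accounts for their values but not for this shape, because all $T!$ orders of $T$ steps have the same loss. In this paper, we determine the order that training selects, for every spectrum and depth. For a constant initial value the order is a converging zig-zag, and for large Gaussian matrices it has a closed form governed by a Sturmian word. We then compute the error curve inside a deep trained network. For spectra with a positive density, every constant initial value produces exponential amplification once the condition number $\kappa$ exceeds the sharp threshold $\kappa_c\approx6.74$. For $\kappa\ge20$, so does every sequence of initial values in the classical stable range. Finally, we give an initialization that needs no spectral information and reaches the same loss with limiting amplification at most $\kappa$. No order achieves less than $\kappa-1$.

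## I. Introduction

Deep unfolding [1], [2] regards the iterations of an algorithm as layers and tunes their parameters by back propagation. The simplest example is the least squares problem $\min_{\boldsymbol\beta}\|\boldsymbol y-\boldsymbol H\boldsymbol\beta\|_2^2/2$, for which deep-unfolded gradient descent (DUGD) reads

$$\boldsymbol\beta^{(t)}=\boldsymbol\beta^{(t-1)}+\gamma_t\boldsymbol H^*(\boldsymbol y-\boldsymbol H\boldsymbol\beta^{(t-1)}),\qquad t=1,\dots,T.$$

The step sizes are often learned by *incremental training*: one appends a layer with a preset initial value, retrains all layers, and repeats.

The learned steps jump between large and small values. This zig-zag was reported for trainable ISTA [3] and studied for DUGD by Takabe and Wadayama [4]. They found that the sorted steps resemble Chebyshev steps, and they reproduced the order with a heuristic search over all permutations. Their sequel [5] names the origin of the zig-zag as a main objective, but its account of the order is also numerical.

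The order does not affect the final error in exact arithmetic. It does determine the intermediate estimates and the growth of rounding errors and back-propagated signals. Our goal is to derive the order from the training dynamics and to find its consequences.

Our contributions are the following.

- We prove an exact rule for the permutation selected by incremental training, including training with random mini-batches. It yields the zig-zag for every spectrum and justifies the heuristic of [4].
- We compute the error curve inside the trained network. The intermediate layers converge at the optimal rate if and only if the *initial values* are distributed like Chebyshev steps.
- We find the sharp threshold $\kappa_c$ for constant initialization. We also show that initial values which are individually safe force an unstable network.
- We give a stable initialization. On arbitrary spectra, its guarantee is optimal among problem-independent orders, up to a constant in the exponent.

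**Related works:** Chebyshev steps go back to Young [6]. The mean-square optimal residual polynomial is classical [7], and Pedregosa and Scieur [8] computed it for the Marchenko–Pastur law. Wang et al. [9] analyzed the training of one shared step size. Sambharya and Stellato [10] showed that local minimizers have distinct steps, and solved the cases $T\le3$. The invariance of symmetric subspaces under gradient training is familiar for neural networks [11]. None of these works identifies the learned order.

Orders designed by hand have a long history. Lebedev and Finogenov [12] found a stable order for $2^j$ Chebyshev steps, Agarwal, Goel and Zhang [13] bounded all its partial products, and Reichel [14] used Leja points. Section V borrows the order of [12]. What we add there is a way to make training produce it, and guarantees for learned steps at all depths and on all spectra. Worst-case schedules for general convex functions [15], recently proved rate-optimal [16], concern a different question.

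## II. Deep-unfolded gradient descent

As in [4], we minimize $\boldsymbol x^*\boldsymbol A\boldsymbol x/2$ for a Hermitian positive definite $\boldsymbol A\in\mathbb C^{n\times n}$ with eigenpairs $(\lambda_i,\boldsymbol v_i)$. We number layers from 1, so that $\boldsymbol x^{(t)}=(\boldsymbol I_n-\gamma_t\boldsymbol A)\boldsymbol x^{(t-1)}$. The mean squared error (MSE) is

$$L_T(\boldsymbol\gamma):=\frac1n\mathsf E\|\boldsymbol x^{(T)}\|_2^2=\int\prod_{t=1}^T(1-\gamma_t\lambda)^2\,d\mu(\lambda),\qquad \mu:=\frac1n\sum_i\mathsf E|\boldsymbol v_i^*\boldsymbol x^{(0)}|^2\,\delta_{\lambda_i}.$$

We allow $\mu$ to be any finite positive measure whose support is compact in $(0,\infty)$ and has more than $T$ points. Let $a$ and $b$ be the extreme points of the support, and let $\kappa:=b/a$.

Let $P_t$ be the orthogonal polynomial of degree $t$ for $\lambda\,d\mu$, normalized by $P_t(0)=1$. Its zeros $z_{t,1}<\dots<z_{t,t}$ lie in $(a,b)$ and interlace [17, Sec. 3.3]:

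$$z_{t,k}<z_{t-1,k}<z_{t,k+1}.\tag{1}$$

If $\deg p\le T$ and $p(0)=1$, then $p-P_T$ is orthogonal to $P_T$ in $L^2(\mu)$. The minimizers of $L_T$ are therefore the $T!$ arrangements of the numbers $1/z_{T,k}$.

We call $\mu$ *regular* if it has a density that is positive almost everywhere on $[a,b]$. Such measures describe limits in which $n\to\infty$ before $T\to\infty$. The Erdős–Turán theorem [18] states that the zeros then follow the arcsine law, that is,

$$\max_k|z_{T,k}-\xi(k/T)|\to0,\qquad \xi(q):=a+(b-a)\sin^2(\pi q/2).\tag{2}$$

The *position* $\omega(u)\in[0,1]$ of a step size $u>0$ is defined by $\xi(\omega(u))=1/u$. We set $\omega(u)=0$ if $1/u<a$ and $\omega(u)=1$ if $1/u>b$.

We consider two optimizers.

- **(F)** The flow $\dot\gamma_i=-h(\partial_iL_T)$, where $h$ is locally Lipschitz and strictly increasing with $h(0)=0$. The choice $h(g)=g$ is gradient flow. The choice $h(g)=g/(|g|+\epsilon)$ is continuous-time Adam without moving averages.
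- **(S)** Stochastic gradient descent with independent mini-batches of a bounded $\boldsymbol x^{(0)}$. The learning rates satisfy $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$ and $0<\eta_k\le\bar\eta$, with $\bar\eta$ specified in Appendix A.

Generation $t$ of incremental training starts at $(\boldsymbol\gamma^{(t-1)},u_t)$, with initial value $u_t>0$, and runs the optimizer on $L_t$. Its limit is $\boldsymbol\gamma^{(t)}$. We assume throughout that $P_{t-1}(1/u_t)\ne0$, which excludes finitely many values per generation.

A *window* $W$ is a possibly empty set of consecutive layers. We define

$$Q_W(\lambda):=\prod_{t\in W}(1-\gamma_t\lambda),\qquad\|Q_W\|:=\max_{\lambda\in\operatorname{supp}\mu}|Q_W(\lambda)|.$$

The *gain* of a schedule is $\max_W\|Q_W\|$. Since $Q_W(\boldsymbol A)$ is the Jacobian of the window, the gain is the largest amplification of a signal or perturbation between two layers. Its restriction to initial windows corresponds to the temporal spectral radius of [4, App. F]. We write $G_T$ for the gain of $\boldsymbol\gamma^{(T)}$ and $G_T^{\rm opt}$ for the least gain among the $T!$ minimizers.

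## III. Theoretical analysis

This section establishes three facts: (i) training selects the order by an insertion rule, (ii) a constant initial value turns that rule into a zig-zag, and (iii) the zig-zag is exponentially unstable unless $\kappa$ is small.

### A. The order selected by training

**Theorem 3.1.** *Start (F) or (S) at a point with distinct positive coordinates. The parameters keep their relative order at all times. They converge, almost surely in the case of (S), to the minimizer of $L_T$ having that order.*

The proof is in Appendix A. The loss of each single sample is symmetric in the steps, so the gap between two steps changes only multiplicatively. A small gap is moreover repelled from zero. The same symmetry shows that one-shot training from equal initial values never leaves the constant schedules in exact arithmetic.

Let $\sigma_T(t)$ be the rank of layer $t$ in $\boldsymbol\gamma^{(T)}$, where the largest step has rank 1.

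**Corollary 3.2 (insertion rule).** *Put $r_t:=1+\#\{k:z_{t-1,k}<1/u_t\}$. Then $\gamma_t^{(T)}=1/z_{T,\sigma_T(t)}$, where*

$$\sigma_t(t)=r_t,\qquad\sigma_j(t)=\sigma_{j-1}(t)+\mathbf 1[r_j\le\sigma_{j-1}(t)]\quad(j>t).\tag{3}$$

*Every one of the $T!$ orders arises from suitable initial values.*

*Proof.* The new layer starts with rank $r_t$ and moves each smaller step down one rank. By Theorem 3.1, retraining changes no rank. Any $r_t\in\{1,\dots,t\}$ can be chosen, and any permutation can be built by successive insertions. ∎

### B. Zig-zag law

Suppose that $u_t=u$ for all $t$ and that $P_t(1/u)\neq0$ for $t\le T$. Call layer $t$ *long* if $P_{t-1}(1/u)P_t(1/u)<0$, and *short* otherwise. Let $N_t$ count the long layers among the first $t$.

**Theorem 3.3.** *For every spectrum and depth,*

$$\gamma_t^{(T)}=\begin{cases}1/z_{T,N_t}&\text{if $t$ is long},\\ 1/z_{T,\,T+1-t+N_t}&\text{if $t$ is short}.\end{cases}\tag{4}$$

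*The long steps exceed $u$ and decrease along the network. The short steps are below $u$ and increase along the network. Each further generation moves every existing step away from $u$.*

*Proof.* Let $M_t$ count the zeros of $P_t$ below $1/u$. By (1), $M_t-M_{t-1}\in\{0,1\}$. The sign of $P_t(1/u)$ is $(-1)^{M_t}$, so $M_t=N_t$ and $r_t=N_{t-1}+1$.

A long layer $t$ enters with rank $N_t$. For $j>t$ we have $r_j>N_t$, so by (3) its rank never changes. A short layer enters with rank $N_t+1$. For $j>t$ we have $r_j\le N_t+j-t$, so inductively its rank increases in every generation. This proves (4).

The comparison with $u$ and the monotonicity along the network hold because $N_t$ counts long layers and $t-N_t$ counts short ones. The last assertion follows from (1). ∎

The zig-zag persists when the symmetry of the loss is slightly broken.

**Proposition 3.4.** *Fix $T$, the initial values, and a bounded open interval $J$ containing them and $[1/b,1/a]$. For every $\epsilon>0$ there is $\epsilon'>0$ with the following property. If $\|\tilde L_t-L_t\|_{C^2(J^t)}\le\epsilon'$ for all $t\le T$, then incremental gradient flow on the losses $\tilde L_t$ converges in each generation and ends within $\epsilon$ of $\boldsymbol\gamma^{(T)}$.*

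The proof is in Appendix A. At a fixed depth, this covers weak observation noise. After rescaling, it also covers $C^3$ non-quadratic objectives started close to a nondegenerate minimum.

### C. Convergence analysis inside the network

For a constant initial value with position $\omega$, define

$$\phi(s,\lambda):=\omega\log\left|1-\frac{\lambda}{\xi(\omega s)}\right|+(1-\omega)\log\left|1-\frac{\lambda}{\xi(1-(1-\omega)s)}\right|,$$

omitting a term if its weight is zero. This is the growth rate of the eigenmode $\lambda$ at relative depth $s$.

**Theorem 3.5.** *Let $\mu$ be regular and the initial value constant. In the trained network of depth $T$, for every $s\in[0,1]$,*

$$\lim_{T\to\infty}\frac1{2T}\log\big(\text{MSE after layer }\lfloor sT\rfloor\big)=\max_{\lambda\in[a,b]}\int_0^s\phi(s',\lambda)\,ds'.$$

*Moreover,*

$$\lim_{T\to\infty}\frac1T\log G_T=\Gamma(\kappa,\omega):=\max_{0\le s_1\le s_2\le1}\ \max_{\lambda\in[a,b]}\int_{s_1}^{s_2}\phi(s,\lambda)\,ds.$$

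These limits do not depend on the density of $\mu$. For example, the optimal constant step has $\omega=1/2$. As $\kappa\to\infty$, $\phi(s,(a+b)/2)$ then tends to $\log\cot(\pi s/2)$, whose integral over $[0,1/2]$ is $0.583\ldots$ Hence, for large $\kappa$ and $\omega$ near $1/2$, the MSE at the middle layer eventually exceeds $3^T$, although the final MSE is optimal.

Next we allow arbitrary initial values. Recall the optimal first-order rate $R_{\rm low}:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Theorem 3.6.** *For regular $\mu$, the following are equivalent.*

*(i) For every $s\in(0,1]$, the first $\lfloor sT\rfloor$ layers of the trained network satisfy $\|Q_{[1,\lfloor sT\rfloor]}\|^{1/(sT)}\to R_{\rm low}$.*

*(ii) The positions $\omega(u_1),\omega(u_2),\dots$ are equidistributed in $[0,1]$.*

Training always gives the whole network the Chebyshev distribution of steps. Theorem 3.6 says that the initial segments share this distribution only if the initial values already had it. Both theorems are proved in Appendix B.

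### D. Stability threshold

Define

$$\psi(\kappa,\omega):=\log\big[(\kappa-1)\kappa^{\omega-1}\omega^\omega(1-\omega)^{1-\omega}\big],\qquad\omega_0(\kappa):=\frac1\pi\arccos\frac1{\kappa-1}.$$

For $\kappa\ge2$, the number $\omega_0$ is the position of the classical stability limit $2/b$.

**Theorem 3.7.** *The equation $\psi(\kappa,\omega_0(\kappa))=0$ has a unique root $\kappa_c\approx6.74$ in $(2,\infty)$.*

*(a) If $\kappa>\kappa_c$, then $\Gamma(\kappa,\omega)>0$ for all $\omega\in[0,1]$.*

*(b) If $\kappa<\kappa_c$, then $\Gamma(\kappa,\omega)=0$ on a nonempty open interval of $\omega$.*

Two effects compete. The last layers have steps close to $u$, so they amplify if $u>2/b$. The first layers receive the extreme steps, and the proportion of long ones grows as $u$ decreases. Above $\kappa_c$, no value of $u$ suits both ends.

Varying the initial values within the stable range does not remove the instability.

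**Theorem 3.8.** *Let $\mu$ be regular with $\kappa\ge20$.*

*(a) There are an absolute constant $c>0$ and a number $T_0(\mu)$ such that $G_T\ge e^{cT}$ for all $T\ge T_0$ and all initial values $u_t\in(0,2/b]$.*

*(b) If the $u_t$ are i.i.d. from any continuous distribution on $(0,\infty)$, then $\sup_TG_T=\infty$ almost surely.*

The proofs of both theorems are in Appendix C.

## IV. Comparison with reported results on DUGD

In the experiments of [4], $\boldsymbol A=\boldsymbol H^T\boldsymbol H$ for a Gaussian $m\times n$ matrix $\boldsymbol H$. As $n\to\infty$ with $m/n>1$ fixed, $\mu$ tends to a multiple of the Marchenko–Pastur law. Its density is proportional to $\sqrt{(b-\lambda)(\lambda-a)}/\lambda$, so $\lambda\,d\mu$ is a semicircle law. Therefore $P_T$ is a shifted Chebyshev polynomial of the *second* kind [8], and

$$z_{T,k}=\xi\big(k/(T+1)\big).\tag{5}$$

**Corollary 4.1.** *Let $\mu$ be the Marchenko–Pastur law, and let the constant initial value have irrational position $\omega$. Then*

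$$\frac1{\gamma_t^{(T)}}=\begin{cases}\dfrac{a+b}2-\dfrac{b-a}2\cos\dfrac{\pi\lceil t\omega\rceil}{T+1}&\text{if }\lfloor(t+1)\omega\rfloor>\lfloor t\omega\rfloor,\\[3mm]\dfrac{a+b}2+\dfrac{b-a}2\cos\dfrac{\pi\lceil t(1-\omega)\rceil}{T+1}&\text{otherwise}.\end{cases}$$

*In particular, the long and short layers follow the Sturmian word of slope $\omega$.*

*Proof.* By (5), $N_t=\lfloor(t+1)\omega\rfloor$. Substitute this into (4). ∎

For the parameters $[a,b]=[1,9]$, $u=0.3$ and $T=11$ of [4], we have $\cos\pi\omega=5/12$. The formula predicts

$$0.113,\ \mathbf{0.880},\ 0.118,\ 0.128,\ \mathbf{0.651},\ 0.143,\ 0.166,\ \mathbf{0.460},\ 0.200,\ 0.252,\ \mathbf{0.333},$$

with long steps in bold. Since $11\omega\approx3.995$ is nearly an integer, the last two ranks may be exchanged at finite $n$.

For $T=6$, (5) gives spectral radius $0.082$, against $0.031$ for Chebyshev steps. The values measured in [4] at $n=300$ are $0.074$ and $0.029$.

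Algorithm 1 of [4] searches, in each generation, for the permutation of the Chebyshev steps nearest to the starting point. By the rearrangement inequality, this is the permutation with the same relative order as that point. The algorithm is thus rule (3), with first-kind Chebyshev nodes in place of the $z_{t,k}$.

## V. Application to stable initialization

By Corollary 3.2, the order can be prescribed through the initial values. We attach to the layers the labels

$$\theta_1:=\tfrac12,\qquad\theta_{2t}:=\theta_t/2,\qquad\theta_{2t+1}:=1-\theta_t/2,$$

namely $\frac12,\frac14,\frac34,\frac18,\frac78,\frac38,\frac58,\dots$ Each dyadic level is in the Lebedev–Finogenov order [12].

**Tent initialization.** Take any $u_1>0$. For $t\ge2$, find the two existing layers whose labels are nearest to $\theta_t$ from below and from above, and let $u_t$ be the mean of their current steps. If there is no smaller label, use twice the largest step. If there is no larger label, use half the smallest step.

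By Corollary 3.2 and induction, $\sigma_T(t)$ is the rank of $\theta_t$ among $\theta_1,\dots,\theta_T$ in increasing order. The rule uses neither the spectrum nor the final depth, and the trained network still minimizes $L_T$.

### A. Regular spectra

**Theorem 5.1.** *Use the tent initialization.*

*(a) For every regular $\mu$,*

$$\kappa-1\le\liminf_{T\to\infty}G_T^{\rm opt}\le\limsup_{T\to\infty}G_T\le\kappa.$$

*(b) For the Marchenko–Pastur law, $G_T\le\kappa$ whenever $T+1$ is a power of two. At every depth, every window of length $\ell\ge1$ satisfies*

$$\|Q_W\|\le2e^{-\ell/\sqrt\kappa}(4\kappa)^{12\log_2(2\ell)}.\tag{6}$$

*In particular, $\log G_T=O(\log^2(4\kappa))$ uniformly in $T$.*

Halving the worst-case error requires depth $\Omega(\sqrt\kappa)$. For the Marchenko–Pastur law, $T_0$ in Theorem 3.8 is an absolute constant. At such a depth, any initialization in the stable range therefore has $\log G_T=\Omega(\sqrt\kappa)$. The tent initialization keeps $\log G_T=O(\log^2\kappa)$ at the end of every generation.

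### B. Arbitrary spectra

For a finite matrix, or a spectrum with gaps and outliers, the natural benchmark is the best order for that spectrum.

**Theorem 5.2.** *(a) For every $\mu$ and $T$, the tent initialization gives*

$$\log G_T\le\big(1+16\log_2(2T)\big)\log G_T^{\rm opt}.$$

*(b) There is an absolute constant $c>0$ with the following property. For all large $T$ and every permutation $\sigma$, some $\mu$ has $G_T^{\rm opt}\le2$ while the minimizer with ranks $\sigma$ has gain at least $T^c$.*

Thus no problem-independent order can avoid the factor $\log T$. Theorems 5.1 and 5.2 are proved in Appendix D.

## VI. Concluding remarks

The zig-zag of DUGD comes from two facts: training preserves the relative order of the steps, and optimal steps of successive depths interlace. It records how the layers were initialized and contributes nothing to the final loss. For regular spectra with $\kappa>\kappa_c$ it makes the network exponentially unstable, and changing the initial values removes the instability.

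Our analysis runs each generation to convergence. It does not cover Adam with moving averages and a finite learning rate, which may exchange ranks. For nonlinear layers we have only the perturbative Proposition 3.4. Whether a comparable law holds for strongly nonlinear networks such as trainable ISTA remains open.

## Appendix A: Proofs of Theorem 3.1 and Proposition 3.4

Write $p(\lambda)=\prod_t(1-\gamma_t\lambda)$. Let $p_i$ and $p_{ij}$ be this product with the indicated factors removed. Differentiation gives

$$\partial_iL_T=-2\int\lambda pp_i\,d\mu=2\int\lambda^2p_i^2\,(\gamma_i-1/\lambda)\,d\mu.\tag{7}$$

Since $p_i-p_j=(\gamma_i-\gamma_j)\lambda p_{ij}$, we also have

$$\partial_jL_T-\partial_iL_T=(\gamma_i-\gamma_j)c_{ij},\qquad c_{ij}:=2\int\lambda^2pp_{ij}\,d\mu.\tag{8}$$

On the *wall* $\gamma_i=\gamma_j$ we have $pp_{ij}=p_i^2$, so $c_{ij}>0$ there. Identities (7) and (8) also hold for a mini-batch, with $\mu$ replaced by a random positive measure $\hat\mu$ of bounded mass and mean $\mu$. We write $\hat c_{ij}$ for the corresponding coefficient.

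*Proof of Theorem 3.1.*

**Step 1: boundedness and order.** Let $K\subset(0,\infty)$ be a compact interval containing $[1/b,1/a]$ and the starting coordinates.

For (F), (7) shows that no coordinate can leave $K$. By (8), the vector field is tangent to each wall. Uniqueness of solutions then prevents the trajectory from meeting a wall.

For (S), choose $\bar\eta$ so that $2\bar\eta\int\lambda^2p_i^2\,d\hat\mu\le1$ and $\bar\eta|\hat c_{ij}|\le1/2$ on $K^T$ for all mini-batches. By (7), an updated coordinate is a convex combination of its old value and points of $[1/b,1/a]$, so it stays in $K$. By (8), an update multiplies $\gamma_i-\gamma_j$ by $1+\eta_k\hat c_{ij}\ge1/2$. The order is therefore preserved.

**Step 2: the limit set.** The set $\Omega$ of limit points is compact, connected, and consists of critical points. For (F), this is LaSalle's invariance principle.

For (S), connectedness holds because the increments tend to zero. Criticality follows from [19, Prop. 3]: for a function bounded below with Lipschitz gradient, unbiased gradient noise of bounded variance and learning rates as in (S), the gradient tends to zero almost surely. We apply this after cutting off $L_T$ smoothly outside $K^T$.

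**Step 3: $\Omega$ meets no wall.** By (8), $\Omega$ is covered by the disjoint closed sets $\{\gamma_i=\gamma_j\}$ and $\{c_{ij}=0\}$. Being connected, it lies in one of them. Suppose that it lies in the wall. Then $\gamma_i-\gamma_j\to0$, and eventually $c_{ij}\ge c>0$ along the trajectory.

For (F), (8) and the monotonicity of $h$ make $|\gamma_i-\gamma_j|$ eventually increasing, a contradiction.

For (S), step $k$ changes $\log|\gamma_i-\gamma_j|$ by at least

$$\eta_kc_{ij}+\eta_k(\hat c_{ij}-c_{ij})-\eta_k^2\hat c_{ij}^2.$$

The middle terms sum to an $L^2$-bounded martingale, which converges almost surely. The last terms are summable, and the first terms sum to $+\infty$. This is again a contradiction.

**Step 4: the limit.** At a point of $\Omega$ the coordinates are distinct and positive. The $p_i$ are then multiples of the Lagrange basis at the nodes $1/\gamma_i$, and they span the polynomials of degree less than $T$. By (7), $p$ is orthogonal to all of them with respect to $\lambda\,d\mu$, so $p=P_T$. By Step 1, only one arrangement is possible. ∎

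*Proof of Proposition 3.4.* At a minimizer, $\partial_i^2L_t=2\int\lambda^2p_i^2\,d\mu>0$. For $i\ne j$, orthogonality gives $\partial_i\partial_jL_t=2c_{ij}=0$. Hence $L_t$ is strongly convex on a ball $B\subset J^t$ of some radius $\varrho$ around $\boldsymbol\gamma^{(t)}$. For small $\epsilon'$, the function $\tilde L_t$ is strongly convex on $B$ too, and has a critical point arbitrarily near the center.

The unperturbed flow stays in a compact subset of $J^t$ and comes within $\varrho/4$ of the center in finite time. By Gronwall's inequality, the perturbed flow from a sufficiently close starting point is then within $\varrho/2$. From that time on, strong convexity makes its distance to the perturbed critical point decrease to zero. Induction on $t$ finishes the proof. ∎

## Appendix B: Proofs of Theorems 3.5 and 3.6

**Lemma B.1.** *Let $\mu$ be regular. Suppose that, along a sequence of depths, $\frac1T\sum_{t\in W_T}\delta_{\sigma_T(t)/T}$ converges weakly to $\nu$. Then $U_\nu(\lambda):=\int\log|1-\lambda/\xi(q)|\,d\nu(q)$ is continuous on $[a,b]$, and*

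$$\lim\frac1T\log\|Q_{W_T}\|=\lim\frac1{2T}\log\int Q_{W_T}^2\,d\mu=\max_{[a,b]}U_\nu.$$

*Proof.* The ranks are distinct, so $\nu$ is dominated by Lebesgue measure. The set $\{q:|\xi(q)-\lambda|\le\epsilon\}$ has measure $O(\sqrt\epsilon)$, uniformly in $\lambda$. Consequently, truncating the logarithm from below at $-M$ changes $U_\nu$ by an amount that tends to zero uniformly as $M\to\infty$. The truncated kernel is continuous, so $U_\nu$ is continuous.

Put $U_T:=T^{-1}\log|Q_{W_T}|$. The same truncation and (2) give $U_T\le U_\nu+o(1)$ uniformly on $[a,b]$. This proves both upper bounds.

The function $z\mapsto\int_a^b\log|1-\lambda/z|\,d\lambda$ is continuous, so $\int_a^bU_T\to\int_a^bU_\nu$. Together with the upper bound, this gives $U_T\to U_\nu$ in $L^1[a,b]$.

Choose an interval on which $U_\nu>\max U_\nu-\epsilon$. For large $T$, we have $U_T>\max U_\nu-2\epsilon$ on at least half of it. Such subsets have $\mu$-mass bounded away from zero, because the density is positive almost everywhere. This proves the lower bound for the integral, and hence for the maximum. ∎

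*Proof of Theorem 3.5.* By (2), $N_t=\omega t+o(T)$ uniformly in $t\le T$. Consider windows whose endpoints, divided by $T$, tend to $s_1\le s_2$. By (4), their limit $\nu$ is Lebesgue measure on

$$[\omega s_1,\omega s_2]\cup[1-(1-\omega)s_2,\ 1-(1-\omega)s_1].$$

Thus $U_\nu(\lambda)=\int_{s_1}^{s_2}\phi(s,\lambda)\,ds$. Lemma B.1 gives the MSE formula and the lower bound on $G_T$. For the upper bound, take windows attaining $G_T$ and pass to subsequences along which their scaled endpoints converge. ∎

*Proof of Theorem 3.6.* Put $\delta:=-\log R_{\rm low}$, so that $\cosh\delta=(\kappa+1)/(\kappa-1)$. Then

$$1-\frac{\xi(y)}{\xi(q)}=\frac{\cos\pi y-\cos\pi q}{\cosh\delta-\cos\pi q}.\tag{9}$$

Let $\nu$ be a limit as in Lemma B.1, with mass $s$ and cosine moments $\hat\nu_j:=\int\cos(j\pi q)\,d\nu$. Expanding the logarithms of the numerator and denominator in cosine series gives

$$U_\nu(\xi(y))=-s\delta-\sum_{j\ge1}\frac2j\hat\nu_j\big(\cos j\pi y-e^{-j\delta}\big).$$

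Its integral against the positive probability density $1+2\sum_{j\ge1}e^{-j\delta}\cos j\pi y$ on $[0,1]$ equals $-s\delta$. Hence $\max U_\nu=-s\delta$ if and only if $U_\nu$ is constant, that is, if and only if all $\hat\nu_j$ with $j\ge1$ vanish. By Lemma B.1 and compactness, (i) is equivalent to:

(i′) For every $s$, the numbers $\sigma_T(t)/T$ with $t\le sT$ are asymptotically uniform on $[0,1]$.

By (2), $r_t/t-\omega(u_t)\to0$, so (ii) says that $r_t/t$ is equidistributed. Put $q_j(t):=\sigma_j(t)/j$. Rule (3) gives

$$|q_j(t)-q_{j-1}(t)|\le1/j.\tag{10}$$

**(ii) implies (i′).** Fix $s_0,\epsilon>0$, and let $s_0T\le t\le j<j'\le T$ with $j'-j\le\epsilon T$. By (10), the normalized rank of layer $t$ stays within $\epsilon/s_0$ of $q_j(t)$ between generations $j$ and $j'$. Equidistribution and (3) then give, uniformly,

$$\sigma_{j'}(t)-\sigma_j(t)=(j'-j)\big(q_j(t)+O(\epsilon/s_0)\big)+o(T).$$

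Thus $q_{j'}(t)-q_j(t)=O(\epsilon^2/s_0^2)+o(1)$. Summing over $O(1/\epsilon)$ such stretches and letting $\epsilon\to0$ gives $\max_{s_0T\le t\le T}|q_T(t)-r_t/t|\to0$. Since $s_0$ is arbitrary, (i′) follows.

**(i′) implies (ii).** Let $f$ be 1-Lipschitz with $\int_0^1f=0$, and put $S(T):=\sum_{t\le T}f(r_t/t)$. Fix $\epsilon<1/2$. By (i′), the numbers $q_T(t)$ with $t>(1-\epsilon)T$ are asymptotically uniform. By (10), each is within $2\epsilon$ of $r_t/t$. Hence

$$|S(T)-S(\lfloor(1-\epsilon)T\rfloor)|\le2\epsilon^2T+o(T).$$

The number $\beta:=\limsup|S(T)|/T$ therefore satisfies $\beta\le(1-\epsilon)\beta+2\epsilon^2$. So $\beta\le2\epsilon$ for every $\epsilon$, and (ii) follows. ∎

## Appendix C: Proofs of Theorems 3.7 and 3.8

*Proof of Theorem 3.7.* The function $\psi$ is strictly increasing in $\kappa$ and convex in $\omega$, and $\psi(\kappa,0)<0$. Therefore

$$\psi(\kappa,\omega)\ge0,\quad\kappa'>\kappa,\quad\omega'\ge\omega\quad\Longrightarrow\quad\psi(\kappa',\omega')>0.\tag{11}$$

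Since $\omega_0$ is increasing, $\psi(\kappa,\omega_0(\kappa))$ has at most one root. Its values at $6.73$ and $6.75$ are approximately $-0.0009$ and $0.0012$, which locates $\kappa_c$.

Elementary calculus shows that, for $0<x<y$,

$$\max_{\lambda\in[x,y]}\big\{\omega\log|1-\lambda/x|+(1-\omega)\log|1-\lambda/y|\big\}=\psi(y/x,\omega),\tag{12}$$

with the maximum at $\lambda=x+\omega(y-x)$. We also use the decreasing function

$$g(q):=\log\Big(\frac b{\xi(q)}-1\Big)=\log\frac{\kappa-1}{1+\kappa\tau^2},\qquad\tau:=\tan\frac{\pi q}2,$$

which vanishes at $\omega_0$.

(a) If $\omega<\omega_0$, then $\phi(1,b)=g(\omega)>0$. If $\omega\ge\omega_0$, then $\phi(0,a+\omega(b-a))=\psi(\kappa,\omega)>0$ by (11) and (12). In either case $\phi$ is continuous in $s$ at that point, so its integral over a short interval is positive.

(b) If $\kappa\le2$, every factor has modulus at most 1 on $[a,b]$. Now let $2<\kappa<\kappa_c$. Then $\psi(\kappa,\omega_0)<0$ and $\omega_0<1/2$. So there is an open interval of $\omega\in(\omega_0,1/2)$ with $\psi(\kappa,\omega)<0$. We show that $\phi\le0$ everywhere for these $\omega$.

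Put $x=\xi(\omega s)$ and $y=\xi(1-(1-\omega)s)$, so that $x\le y$. If $\lambda\le x$, both logarithms in $\phi$ are negative. If $x<\lambda<y$, then (12) gives $\phi\le\psi(y/x,\omega)\le\psi(\kappa,\omega)<0$. If $\lambda\ge y$, then $\phi(s,\lambda)\le\phi(s,b)$.

It remains to bound $\phi(s,b)$. We have $-g'(q)=\pi\kappa(\tau+\tau^3)/(1+\kappa\tau^2)$. The derivative of this expression in $\tau$ has the sign of $1+(3-\kappa)\tau^2+\kappa\tau^4$, which is nonnegative for $1\le\kappa\le9$. Thus $g$ is concave, and

$$\phi(s,b)=\omega g(\omega s)+(1-\omega)g\big(1-(1-\omega)s\big)\le g\big(1-\omega-(1-2\omega)s\big)\le g(\omega)<0.\qquad∎$$

*Proof of Theorem 3.8.* (a) Let $M_t$ count the zeros of $P_t$ below $b/2$. By (1) it is nondecreasing. By (2), $M_t/t\to\omega_0(\kappa)\ge\omega_0(20)>0.4832$.

Since $u_j\le2/b$, every layer $j>t$ enters with rank $r_j>M_t$. By (3), the $M_t$ largest steps of the final network therefore lie in its first $t$ layers.

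Take $t=\lfloor T/100\rfloor$ and $k=\lceil0.483t\rceil$. For large $T$ we have $k\le M_t$ and $z_{T,k}\le\xi(1/200)<0.0501\,b$. Under (5), these inequalities hold beyond an absolute value of $T$.

A monic polynomial of degree $t$ has maximum modulus at least $((b-a)/4)^t$ on $[a,b]$, and every learned step exceeds $1/b$. Hence

$$\|Q_{[1,t]}\|\ge\Big(\frac{b-a}4\Big)^t\prod_{j\le t}\gamma_j^{(T)}\ge\Big(\frac{19}{80}\Big)^t(0.0501)^{-0.483t}\ge e^{0.008t}.$$

(b) If $u_1\le2/b$ almost surely, apply (a). Otherwise $u_1>(2+2\epsilon)/b$ with positive probability for some $\epsilon\in(0,1)$. Fix $\ell$. Almost surely there are infinitely many $T$ for which the last $\ell$ initial values all exceed this level. By (2) and (10), for large such $T$ the last $\ell$ learned steps exceed $(2+\epsilon)/b$. Evaluating their product at $\lambda=b$ gives $G_T\ge(1+\epsilon)^\ell$, and $\ell$ is arbitrary. ∎

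## Appendix D: Proofs of Theorems 5.1 and 5.2

The following lemma combines the standard discrepancy argument for van der Corput-type sequences with a discrete form of Koksma's inequality [20].

**Lemma D.1.** *Under the tent initialization, $|\sigma_T(t)-T\theta_t|\le2\log_2(2T)$. For every window of length $\ell\ge1$ and all real $v_1,\dots,v_T$,*

$$\sum_{t\in W}v_{\sigma_T(t)}\le\frac\ell T\sum_{k=1}^Tv_k+4\log_2(2\ell)\sum_{k<T}|v_{k+1}-v_k|.\tag{13}$$

*Proof.* Consider a block $\{2^ji,\dots,2^j(i+1)-1\}$ with $i\ge1$. By induction on $j$, it has exactly one label in each open dyadic interval of length $2^{-j}$. A window of length $\ell$ is a disjoint union of at most $d(\ell):=2\log_2(2\ell)$ such blocks. Hence

$$\big|\#\{t\in W:\theta_t\le x\}-\ell x\big|\le d(\ell)\qquad(0\le x\le1).$$

Taking $W=[1,T]$ gives the first claim.

Now let $x$ be the $k$th smallest of $\theta_1,\dots,\theta_T$. The number $D_k:=\#\{t\in W:\sigma_T(t)\le k\}-\ell k/T$ satisfies

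$$|D_k|\le d(\ell)+\ell\,d(T)/T\le2d(\ell),$$

since $d(\ell)/\ell$ is nonincreasing on the positive integers. As $D_0=D_T=0$, summation by parts gives (13). ∎

*Proof of Theorem 5.1(b).* **Dyadic depths.** If $T+1$ is a power of two, the labels are exactly the numbers $k/(T+1)$. By (5), $\gamma_t=1/\xi(\theta_t)$. We use the pairing identity behind [12], [13]. Put $c_t:=\cos\pi\theta_t$ and $F_t(x,w):=(x-c_t)/(w-c_t)$. We claim that, for $|x|\le1<w$ and $1\le i\le j$,

$$\prod_{t=i}^{j-1}|F_t(x,w)|\le\frac{w-c_j}{w-1}.\tag{14}$$

By (9), with $w=\cosh\delta$, this gives $G_T\le(w+1)/(w-1)=\kappa$.

We prove (14) by induction on $j$. It is clear for an empty product. For odd $t$ we have $c_t\le0$, so $|F_t|\le1$. We may thus drop an odd first index and assume that $i$ is even and $i<j$.

Put $k=\lfloor j/2\rfloor$ and $y=c_{2k}\in(0,1)$, so that $c_{2k+1}=-y$ and $c_k=2y^2-1$. We have

$$F_{2t}(x,w)F_{2t+1}(x,w)=F_t(2x^2-1,\,2w^2-1).$$

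By the induction hypothesis, the product over $i\le t<2k$ is at most $(w^2-y^2)/(w^2-1)$. If $j=2k$, this is at most $(w-y)/(w-1)$. If $j=2k+1$, the remaining factor is at most $(1+y)/(w-y)$, and the total is at most $(w+y)/(w-1)$. This proves (14).

**All depths.** Put $x_k:=\cos(k\pi/(T+1))$. By (9) and the maximum principle, it suffices to bound $\sum_{t\in W}v_{\sigma_T(t)}$ for

$$v_k:=\log|x-x_k|-\log(\cosh\delta-x_k),$$

where $x=\cos(\alpha+\mathrm i\delta/2)$, $\alpha\in\mathbb R$, lies on an ellipse around $[-1,1]$.

The sequence $|x-x_k|$ first decreases and then increases, and it lies between $\cosh(\delta/2)\mp1$. The ratio of these bounds is $\coth^2(\delta/4)\le4\coth^2(\delta/2)=4\kappa$. The second term of $v_k$ is monotone with variation at most $\log\kappa$. So the variation of $(v_k)$ is at most $3\log(4\kappa)$.

The second-kind polynomial satisfies $\mathcal U_T(\cos\zeta)=\sum_{j=0}^Te^{\mathrm i(T-2j)\zeta}$. Therefore

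$$e^{\sum_kv_k}=\frac{|\mathcal U_T(x)|}{\mathcal U_T(\cosh\delta)}\le\frac{\mathcal U_T(\cosh(\delta/2))}{\mathcal U_T(\cosh\delta)}=\frac{\cosh(\delta/2)}{\cosh((T+1)\delta/2)}\le2e^{-T\delta/2}.$$

Since $\delta/2\ge1/\sqrt\kappa$, inequality (13) gives (6). Maximizing (6) over $\ell$ gives the last claim. ∎

*Proof of Theorem 5.1(a).* In any order, the largest step alone has norm at least $b/z_{T,1}-1$, which tends to $\kappa-1$.

For the upper bound, consider the reference steps $1/\xi(\theta_t)$. The proof of (b) used only (5), so it applies to them. All their windows have norm at most $\kappa$. By (6), there is $\ell_0$ such that their windows of length $\ell_0$ have norm at most $1/2$.

By (2) and Lemma D.1, $\max_t|\gamma_t^{(T)}-1/\xi(\theta_t)|\to0$. For large $T$, learned windows of length $\ell_0$ thus have norm at most 1, and shorter ones have norm at most $\kappa+o(1)$. Every window splits into windows of length $\ell_0$ and one shorter window. ∎

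*Proof of Theorem 5.2.* (a) Put $M:=\log G_T^{\rm opt}\ge0$ and fix $\lambda\in\operatorname{supp}\mu$. Define

$$v_k:=\max\{\log|1-\lambda/z_{T,k}|,\,-M\}.$$

Single layers are windows, so $|v_k|\le M$. The sequence is first nonincreasing and then nondecreasing, so its variation is at most $4M$.

Suppose that $j$ entries are truncated. In an optimal order, they divide the other layers into $j+1$ possibly empty windows, each with sum at most $M$. Hence $\sum_kv_k\le(j+1)M-jM=M$. Now (13) gives $\log|Q_W(\lambda)|\le M+16M\log_2(2T)$ for every window.

(b) Schmidt's theorem [21] states that, for any $T$ points in the unit square, some box $[0,x)\times[0,y)$ contains a number of points differing from $Txy$ by at least $c_0\log T$, where $c_0>0$ is absolute. Apply it to the points $((t-\frac12)/T,(\sigma(t)-\frac12)/T)$, and round the corner to multiples of $1/T$. For large $T$ we obtain $1\le k<T$ and an initial window $W$ such that

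$$D(W):=\#\{t\in W:\sigma(t)\le k\}-\alpha|W|,\qquad\alpha:=k/T,$$

satisfies $|D(W)|\ge c_0\log T-2$. Replacing $W$ by its complement if necessary, we may assume $D(W)>0$.

Put $x:=1/(1+e^{(1-\alpha)/2})$ and $y:=1/(1+e^{-\alpha/2})$, so that $x<y<\min\{2x,1\}$. Choose $z_1<\dots<z_T$ with the first $k$ near $x$ and the others near $y$. Then choose

$$0<\lambda_0<z_1<\lambda_1<\dots<z_T<\lambda_T=1.$$

With $P(\lambda):=\prod_j(1-\lambda/z_j)$ and $V(\lambda):=\prod_i(\lambda-\lambda_i)$, let $\mu$ give $\lambda_i$ the mass $1/|\lambda_iP(\lambda_i)V'(\lambda_i)|$. By interlacing, $P(\lambda_i)V'(\lambda_i)$ has constant sign. For $\deg f<T$ we thus have

$$\int\lambda Pf\,d\mu=\pm\sum_i\frac{f(\lambda_i)}{V'(\lambda_i)}=0,$$

because the sum is a divided difference of order $T$. Hence $P=P_T$.

If the clusters are tight enough, then $z_T<2z_1$, and all factors have modulus less than 1 at $\lambda_0,\dots,\lambda_{T-1}$. At $\lambda_T=1$, in any order, $\log|Q_W(1)|$ is arbitrarily close to $D(W)/2$. The order $\sigma$ therefore has gain at least $T^c$ for large $T$.

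On the other hand, place the $k$ largest steps at the layers with $\lfloor t\alpha\rfloor>\lfloor(t-1)\alpha\rfloor$. Then $D(W)<1$ for every window. Since $e^{1/2}<2$, this gives $G_T^{\rm opt}\le2$. ∎
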